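# Beyond the Worst Case: A Sharp Threshold for Homomorphism Expressivity on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphism expressivity ranks Graph Neural Networks (GNNs) by the patterns they can count. Its lower bounds rest on exceptional pairs of graphs and say nothing about typical inputs, since color refinement identifies almost every graph. We determine when this measure governs the average error. Our setting is any architecture given by finitely many aggregation rules on vertex tuples, with smooth layers, constant depth and unlimited width, run on dense random graphs or stochastic block models. The answer is a phase transition in the *gain*, the product of the layer norms. Below $n^{1/2}$, an architecture captures exactly the Fourier components indexed by minors of its computation graphs. For MPNNs, Subgraph GNNs, Local GNNs and $k$-FGNNs, this recovers the known homomorphism expressivity. Above $n^{1/2}$ the hierarchy collapses, and an MPNN approximates every subgraph count. As consequences, we obtain the exact order of the optimal error for every homomorphism count, and an algorithm that compares any two architectures. The main tool is a theorem that, for every minor-closed family, homomorphism counts and signed subgraph counts span asymptotically the same space.

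## 1 Introduction

GNN architectures are commonly compared through the graphs they can tell apart. Building on Dvořák (2010) and Dell et al. (2018), Zhang et al. (2024) made this comparison concrete. For several prominent architectures $M$, they identified the family $\mathcal F^M$ of patterns whose homomorphism counts $M$ determines. They also observed that these families track the average error of trained networks.

The theory does not account for that observation. For each $F\notin\mathcal F^M$, it produces one highly symmetric pair of graphs on which $M$ fails. But color refinement identifies almost every graph (Babai et al., 1980), so a sufficiently flexible Message Passing GNN (MPNN) counts every pattern on almost every input. Moreover, the lower bounds must be proved separately for each architecture. The natural general statement, conjectured by Roberson (2026), is false (Kristjánsson, 2026).

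This leads to the question studied here: *what structural information can a GNN extract from a typical graph?*

**Our contributions.** We associate a minor-closed family $\mathcal F^M$ with every architecture built from aggregation rules. For smooth networks of constant depth with a polynomially bounded linear readout, we prove the following on dense random graphs.

- **Below the threshold.** If the product of the layer norms is at most $n^{1/2-\varepsilon}$, no width and no choice of weights captures the part of a target that lies outside $\mathcal F^M$.
- **Tightness.** For counting tasks, the part inside $\mathcal F^M$ is captured with constant layer norms.
- **Above the threshold.** If the product may be $n^{1/2+\varepsilon}$, an MPNN of polynomial width approximates every subgraph count.

The first two statements hold at graph, node and edge level. The third shows that the exponent $1/2$ cannot be improved in any bound that is independent of width.

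**Implications.** **First**, comparing two architectures below the threshold is decidable (Section 4.1). **Second**, the expressivity gap becomes a number. The optimal error for counting homomorphisms from a $v$-vertex pattern has order $n^{v-s/2}$, where $s$ is the number of vertices of its smallest subgraph outside $\mathcal F^M$ (Section 4.2). **Third**, random node features begin to help only when they carry $\Omega(\log n)$ bits (Section 4.3).

## 2 Preliminary

**Notations.** The input graph $G$ has vertex set $[n]$, adjacency matrix $A$ and vertex labels $\ell$. The *type* $\mathsf{tp}(\mathbf z)$ of a vertex tuple records its labels, equalities and adjacencies.

**Random graphs.** The labels are fixed, and $n_a$ vertices have label $a$. Each edge $\{u,w\}$ appears independently with probability $P_{\ell(u)\ell(w)}$. We assume
$$n_a\ge n/\beta,\qquad 1/\beta\le P_{ab}\le 1-1/\beta,\qquad\text{where } 2\le\beta=n^{o(1)}.$$
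A single label and constant $\beta$ give $G(n,p)$. We write $x\lesssim y$ if $x\le\beta^{O(1)}y$ for large $n$, and $x\asymp y$ if this holds in both directions. The norm $\|\cdot\|$ is the $L^2$ norm over $G$. An event holds *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$.

For $u\neq w$, let $X_{uw}$ be $A_{uw}$ standardized to mean $0$ and variance $1$. Put $X_{uu}=0$. Then $|X_{uw}|\le\sqrt\beta$.

**Homomorphism count and signed count.** Fix distinct vertices $\mathbf u=(u_1,\dots,u_m)$. The cases $m=0,1,2$ are graph, node and edge level. A *pattern* $F$ is a labeled simple graph with $m$ distinct roots, the $i$-th labeled $\ell(u_i)$. Its other vertices are *free*, and $v(F)$ is their number. It is *reduced* if no free vertex is isolated. Maps $\varphi:V_F\to[n]$ always preserve labels and send the roots to $\mathbf u$. Define
$$\mathsf{hom}(F)=\sum_\varphi\prod_{e\in E_F}A_{\varphi(e)},\qquad I(F)=\sum_{\varphi\text{ injective}}\ \prod_{e\in E_F}X_{\varphi(e)}.$$
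For reduced $F$, the *signed count* is $S_F=I(F)/\|I(F)\|$. Non-isomorphic reduced patterns involve disjoint sets of multilinear monomials in $X$. Hence the $S_F$ are orthonormal, and $\|I(F)\|\asymp n^{v(F)/2}$ for bounded $v(F)$ (Janson, 1994).

A *motif parameter* is a linear combination of homomorphism counts of patterns of bounded size, with coefficients that may depend on $n$. Examples are $S_F$ and the subgraph count $\mathsf{sub}(F)$. By symmetry, every motif parameter is a combination of signed counts of bounded size.

A *minor* is obtained by deleting edges, deleting free vertices, and contracting edges that do not join two roots. Minors, and membership in graph families, ignore labels, loops and edge multiplicities.

**Graph neural networks.** An *architecture* $M$ consists of finitely many channels and rules. A channel $c$ stores a vector $h_c(\mathbf v)$ for each tuple $\mathbf v\in[n]^{k_c}$. A rule for $c$ specifies an integer $t\ge0$ and a finite list of pairs $(c_i,\mathbf x_i)$, where $c_i$ is a channel and $\mathbf x_i\in[k_c+t]^{k_{c_i}}$. In each layer, the rule computes
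$$\frac1{n^t}\sum_{\mathbf w\in[n]^t}\Psi\big(\mathsf{tp}(\mathbf z);\,h_{c_1}(\mathbf z_{\mathbf x_1}),h_{c_2}(\mathbf z_{\mathbf x_2}),\dots\big),\qquad \mathbf z=(\mathbf v,\mathbf w).\tag{1}$$
The new $h_c(\mathbf v)$ concatenates the results of all rules for $c$. Every channel has the pointwise rule, in which $t=0$ and $\Psi$ reads $h_c(\mathbf v)$. To aggregate over neighbors, let $\Psi$ vanish on the other types. Features start at zero. The output is $f=\langle\mathbf a,h_{\mathsf{out}}(\mathbf u)\rangle$ for a designated channel with $k_{\mathsf{out}}=m$.

A *network* specifies smooth maps $\Psi$ for every rule, layer and $n$. Its depth is constant, $\|\mathbf a\|_1\le n^{O(1)}$, and its widths are arbitrary. It comes with constants $K_0,K_1,\dots$ independent of $n$. A layer has *scale* $\lambda\ge1$ if every output coordinate $\psi$ of every $\Psi(\theta;\cdot)$ satisfies
$$|\psi(0)|\le K_0\lambda,\qquad \Big|\frac{d^j}{ds^j}\psi(x+sx')\Big|\le K_j(\lambda\|x'\|_\infty)^j\quad\text{for all } j\ge1,\ x,\ x'.$$
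For example, $x\mapsto\sigma(Wx+b_\theta)$ with $\sigma$ equal to tanh, softplus or GELU has scale $\max(1,\|W\|_{\infty\to\infty},\max_\theta\|b_\theta\|_\infty)$. A product of boundedly many features in $[-1,1]$ has scale $1$ after a smooth cutoff.

The *gain* of a network is the product of its scales. The network is *subcritical* if its gain is at most $n^{1/2-\varepsilon}$ for some fixed $\varepsilon>0$.

## 3 Homomorphism Expressivity on Random Graphs

### 3.1 The pattern family of an architecture

**Definition 3.1.** The *$c$-terms* are the graphs with $k_c$ roots generated as follows.

- (a) The clique on the roots is a $c$-term.
- (b) Gluing two $c$-terms along their roots gives a $c$-term.
- (c) Given a rule for $c$, take a clique on $k_c+t$ vertices whose first $k_c$ vertices are the roots. Attaching a $c_i$-term along $\mathbf x_i$ for each $i$ gives a $c$-term.

Let $\mathcal F^M$ be the family of minors of output terms. Let $\Pi_M$ be the orthogonal projection onto the span of $\{S_F:F\in\mathcal F^M\}$.

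We assume that some output term has a free vertex. By (b), $\mathcal F^M$ is then closed under adding isolated vertices.

**Example 3.2.** With the graph-level pooling of Zhang et al. (2024), we obtain the following families.

| Model | Features read when aggregating $w$ | Connected members of $\mathcal F^M$ |
|---|---|---|
| MPNN | $h(w)$ | trees |
| Subgraph $k$-GNN | $h(v_1,\dots,v_k,w)$ | forests after deleting at most $k$ vertices |
| Local $k$-GNN | $h(\mathbf v[i\to w])$, one rule for each $i$ | those of $\mathcal F^{\mathsf L(k)}$ in Zhang et al. |
| $k$-FGNN | all $h(\mathbf v[i\to w])$ jointly | treewidth at most $k$ |

Indeed, the cliques of a term form one of the restricted tree decompositions in their Appendices C and E. Their bags are multisets, and repeated entries correspond to contracted edges.

### 3.2 Main results

**Theorem 3.3.** *Let $M$ be any architecture and let $y$ be a function of $G$ with $\|y\|=1$. Put $\mathsf{err}_M(y)=\|y-\Pi_My\|$.*

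- *(a) Every subcritical network of architecture $M$ satisfies $\|f-y\|\ge\mathsf{err}_M(y)-\beta^{O(1)}n^{-1/2}$.*
- *(b) If $y$ is a motif parameter, some network of architecture $M$ and gain $1$ satisfies $\|f-y\|\le\mathsf{err}_M(y)+\beta^{O(1)}n^{-1/2}$.*
- *(c) If $y$ is a graph-level motif parameter and $\varepsilon,b>0$ are fixed, some MPNN of polynomial width and gain at most $n^{1/2+\varepsilon}$ satisfies $\|f-y\|\le n^{-b}$.*

For $y=S_F$, the subcritical answer is all or nothing. If $F\in\mathcal F^M$, the error can be made to vanish. Otherwise no network does asymptotically better than the constant $0$.

The core of the proof is a statement about graphs alone. Let $\mathcal H_D(\mathcal F)$ be the span of $\mathsf{hom}(F)$ over patterns $F\in\mathcal F$ with $v(F)\le D$.

**Theorem 3.4.** *Fix $D$. For each reduced pattern $F$ with $v(F)\le D$, there is a linear combination $\hat Z_F$ of homomorphism counts of minors of $F$, with polynomially bounded coefficients, such that*
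$$\|\hat Z_F-S_F\|\lesssim n^{-1/2}.$$
*For every minor-closed family $\mathcal F$ and large $n$, the $\hat Z_F$ with $F\in\mathcal F$ form a basis of $\mathcal H_D(\mathcal F)$.*

The proofs occupy the four parts of Appendix C. First, we expand a centered homomorphism count over the ways in which its edges can coincide. A supermodularity argument groups these terms, so that only certain *dominant* ones need to be subtracted. Second, we use a matroid transversal theorem to show that every dominant coincidence can be realized by contracting edges. This is where minors enter. Third, Taylor expansion places every subcritical network within negligible distance of some $\mathcal H_D(\mathcal F^M)$. Finally, we show that slightly more gain lets an MPNN extract vertex identifiers from degree fluctuations.

**Discussions with Jones and Pesenti (2024).** The closest earlier result shows that first-order iterations with polynomial nonlinearities on a random matrix are, to leading order, combinations of tree-shaped signed counts. This corresponds to node-level MPNNs. Related tree expansions appear in Bayati et al. (2015) and Montanari and Wein (2022), and our subtraction generalizes the Onsager correction in this literature.

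Two new difficulties arise here. A large readout can cancel the leading order and expose lower ones, so we must control an entire linear space. In addition, coincidences can far outweigh the main term. In the centered count of $K_{2,t}$, maps that merge the two hubs contribute order $n^{t+1}$, while injective maps contribute order $n^{(t+2)/2}$. In larger patterns, quotients that are not minors inherit such factors and must cancel exactly.

**Discussions with the worst-case theory.** Roberson (2026) conjectured that homomorphism counts from a minor-closed, union-closed family never determine the count of a pattern outside it. This is known for particular families (Neuen, 2024; Neuen and Seppelt, 2026), but fails in general (Kristjánsson, 2026). Theorem 3.4 gives a counterpart that holds for every minor-closed family: linear combinations of such counts, of bounded size, are asymptotically uncorrelated with every signed count outside the family.

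## 4 Implications

The results of this section are proved in Appendix D.

### 4.1 Qualitative expressivity comparison

**Corollary 4.1.** *For graph-level architectures, $\mathsf{err}_{M_2}(y)\le\mathsf{err}_{M_1}(y)$ holds for all $y$ and all large $n$ iff $\mathcal F^{M_1}\subset\mathcal F^{M_2}$. The forbidden minors of $\mathcal F^M$ are computable from the rules of $M$, so this relation is decidable.*

### 4.2 Homomorphism and subgraph counting power

**Theorem 4.2.** *Let $F\notin\mathcal F^M$. Let $s$ be the least number of free vertices in a subgraph of $F$ that contains the roots and lies outside $\mathcal F^M$. Every subcritical network satisfies*
$$\|f-\mathsf{hom}(F)\|\gtrsim n^{v(F)-s/2},$$
*and some network of gain $1$ has error $\lesssim n^{v(F)-s/2}$.*

**Example 4.3.** On $G(n,p)$, the optimal subcritical errors have the following orders. The 3-sun is a triangle with another triangle attached along each edge.

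| Pattern | MPNN | Subgraph GNN | Local 2-GNN | 2-FGNN |
|---|---|---|---|---|
| Triangle | $n^{3/2}$ | $0$ | $0$ | $0$ |
| Two disjoint triangles joined by an edge | $n^{9/2}$ | $n^3$ | $0$ | $0$ |
| 3-sun | $n^{9/2}$ | $n^3$ | $n^3$ | $0$ |
| $K_4$ | $n^{5/2}$ | $n^2$ | $n^2$ | $n^2$ |

The subgraph counting criterion of Zhang et al. also holds on average, for every architecture.

**Theorem 4.4.** *Let $F$ be a reduced graph-level pattern. If all homomorphic images of $F$ lie in $\mathcal F^M$, a network of gain $1$ computes $\mathsf{sub}(F)$ exactly. Otherwise every subcritical network has error $\gtrsim n^{v/2}$, where $v$ is the largest number of vertices of an image outside $\mathcal F^M$.*

For vanishing *relative* error in $S_F$, however, only $F$ itself matters. Thus a Subgraph GNN predicts signed cycle counts of every length, although it cannot count 8-cycles exactly.

### 4.3 Random node features

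Random features make MPNNs universal (Abboud et al., 2021). Our results locate the amount of randomness at which they begin to help.

**Corollary 4.5.** *Fix $0<p<1$ and give the vertices of $G(n,p)$ independent uniform labels from $[q]$.*

- *(a) If $q=n^{o(1)}$ and $F\notin\mathcal F^M$ is reduced, every subcritical network has error at least $1-o(1)$ on the unlabeled count $S_F$.*
- *(b) If $q=\lfloor n^\delta\rfloor$ for any fixed $0<\delta\le1/20$, Theorem 3.3(c) holds for unlabeled motif parameters with gain $1$.*

## 5 Conclusion

For smooth networks of unlimited width, homomorphism expressivity governs the optimal error on dense random graphs up to gain $n^{1/2}$, and stops doing so beyond it. Below this threshold, the relevant patterns are the minors of the computation graphs. This description applies to every architecture in our model, can be computed, and yields exact error exponents.

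# Appendix

## A More Related Work

**GNNs on typical graphs.** Keriven et al. (2020) and Adam-Day et al. (2024) prove that GNNs converge to deterministic limits on random graphs. Subgraph densities also converge, so differences in counting power appear only in the fluctuations studied here. Pellizzoni et al. (2025) give conditions on the inputs under which MPNNs count subgraphs. The power of identifiers, which underlies Theorem 3.3(c), is well known (Loukas, 2020; Abboud et al., 2021).

**General frameworks.** Our rules are a variant of the tensor language of Geerts and Reutter (2022). Zhou and Zhang (2024) study worst-case homomorphism counting for a broad class of folklore algorithms through pebble games. The link between equality tests and minors in Lemma C.1 follows Seppelt (2024).

## B Limitations and Open Directions

**Narrow networks above the threshold.** Rule (1) takes means, so an unnormalized sum over one vertex has scale $n$, and standardizing the degree has scale about $\sqrt n$. Our lower bound does not cover such networks. Nor does it cover ReLU layers, whose gain can be moved into the readout. Theorem 3.3(c) shows that a lower bound above the threshold must restrict another resource, such as width.

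**Other regimes.** We do not treat growing depth or polynomially sparse graphs. We also make no claim that $\mathcal F^M$ is maximal in the worst-case sense for every $M$.

**Local $k$-FGNN.** This model restricts joint messages to neighbors, which our rules permit but cannot require. The lower bounds for $k$-FGNN apply to it, but we do not determine its optimal error.

## C Proof of Theorems 3.3 and 3.4

### C.1 Preliminary

Let $T$ be an unlabeled rooted graph. A *local sum* on $T$ is an expression
$$\sum_\varphi\prod_i g_i\big(\mathsf{tp}(\varphi(Q_i))\big).$$
Here $\varphi$ ranges over all maps $V_T\to[n]$ with prescribed images of the roots, and each $Q_i$ is a tuple of pairwise equal or adjacent vertices.

**Lemma C.1.** *With the roots sent to $\mathbf u$, the local sums on $T$ span the same space as the counts $\mathsf{hom}(F)$ of the minors $F$ of $T$.*

*Proof.* A function of a type is a polynomial in indicators of labels, equalities and adjacencies. Expand the product, and split the sum according to the labels of all images. Each resulting monomial contracts some edges of $T$, keeps some, and deletes the rest. Its sum is zero or the homomorphism count of a minor.

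Conversely, take branch sets for a minor $F$. Require equality along the edges inside each branch set, the correct labels, and adjacency along one edge for each edge of $F$. This local sum is $\mathsf{hom}(F)$ times a power of $n$. ∎

### C.2 Part 1: folding expansion

A *diagram* $C$ is a reduced pattern in which loops and parallel edges are allowed. All diagrams below have bounded size. Put
$$H(C)=\sum_\varphi\prod_{e\in E_C}X_{\varphi(e)}.$$

We use the classical Wick powers. For $X=X_{uw}$ with $u\ne w$, define $W_j(X)$ by
$$\sum_{j\geq0} W_j(X)\frac{s^j}{j!}=\frac{e^{sX}}{\mathbb E e^{sX}}.$$
Then $W_0=1$, $W_1=X$, and $\mathbb EW_j=0$ for $j\ge1$. Since $X$ takes two values, each $W_j$ with $j\ge1$ is a multiple of $X$. The multipliers, and the cumulants $\kappa_j$ of $X$, have absolute value $\lesssim1$. Multiplying by $\mathbb Ee^{sX}=\exp\sum_{j\ge2}\kappa_js^j/j!$ and comparing coefficients gives
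$$X^\nu=\sum_{\mathcal B}W_{\nu-|\bigcup\mathcal B|}(X)\prod_{B\in\mathcal B}\kappa_{|B|},\tag{2}$$
where $\mathcal B$ ranges over families of disjoint subsets of $[\nu]$, each of size at least $2$.

For $E'\subset E_C$, let $W_\varphi(E')=0$ if $\varphi$ sends an edge of $E'$ to a single vertex. Otherwise let
$$W_\varphi(E')=\prod_{\{u,w\}}W_{\nu(u,w)}(X_{uw}),$$
where $\nu(u,w)$ counts the edges of $E'$ sent to $\{u,w\}$. Put $W(C)=\sum_\varphi W_\varphi(E_C)$.

**Lemma C.2.** *$W(C)$ is a combination of boundedly many $I(F)$ with $F$ reduced and $v(F)\le v(C)$, with coefficients of size $\lesssim1$. In particular, $\|W(C)\|\lesssim n^{v(C)/2}$. If $C$ is simple, $W(C)-I(C)$ involves only patterns with $v(F)<v(C)$.*

*Proof.* Group the maps by the partition they induce on $V_C$. Each nonzero group is a multiple of $I(F)$, where $F$ is the simple quotient, which is reduced. Only the discrete partition preserves the number of free vertices. ∎

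**Definition C.3.** A *fold* consists of a set $B$ of at least two edges, an alignment, and a sign. The alignment names a left and a right end of each edge, up to a simultaneous swap. The two ends of a loop count as different, so there are $2^{|B|-1}$ alignments. A positive fold identifies all left ends, and also all right ends. A negative fold identifies all ends.

A *folding* $\tau$ is a set of edge-disjoint folds whose identifications merge neither different labels nor two roots. It partitions $V_C$ into *classes*. A class is *dead* if it contains no root and all its incident edges lie in folds of $\tau$. Otherwise it is *live*. The diagram $C/\tau$ has the live classes as vertices and the edges outside the folds as edges. Put
$$r(\tau)=|V_C|-\#\text{classes},\qquad d(\tau)=\#\text{dead classes},\qquad \mathsf{ex}(\tau)=d(\tau)-r(\tau).$$

The weight of a fold is its sign times $\kappa_{|B|}$, computed for the pair of labels on its edges. Let $\gamma_\tau$ be the product of the weights of the folds and of a factor $n_a$ for each dead class of label $a$.

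**Lemma C.4.** *We have $H(C)=\sum_\tau\gamma_\tau W(C/\tau)$. The term of $\tau$ has norm $\lesssim n^{(v(C)+\mathsf{ex}(\tau))/2}$.*

*Proof.* Fix $\varphi$ and $B$, and add the weights of the folds on $B$ whose identifications $\varphi$ respects.

- If all edges of $B$ go to one pair of distinct vertices, exactly one fold is respected and the sum is $\kappa_{|B|}$.
- If all ends go to one vertex, the positive and negative folds cancel.
- In all other cases no fold is respected.

Applying (2) to each pair of vertices therefore gives
$$\prod_{e}X_{\varphi(e)}=\sum_{\tau\text{ respected by }\varphi}(\text{product of the weights in }\tau)\,W_\varphi(\text{edges outside }\tau).$$
Both sides vanish if $\varphi$ sends an edge to a single vertex. Now sum over $\varphi$. The image of a dead class is constrained only by its label, which gives the factors $n_a$.

The norm bound follows from Lemma C.2, since $|\gamma_\tau|\lesssim n^{d(\tau)}$ and $v(C/\tau)=v(C)-r(\tau)-d(\tau)$. ∎

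Call $\tau$ *dominant* if $\mathsf{ex}(\rho)\le\mathsf{ex}(\tau)$ for all $\rho\subset\tau$. Call it *lossy* if $\mathsf{ex}(\rho)<0$ for all nonempty $\rho\subset\tau$. Here $\subset$ allows equality. The empty folding is both dominant and lossy.

For a fixed folding $\sigma$, the foldings $\tau\supset\sigma$ of $C$ correspond bijectively to the foldings $\tau\setminus\sigma$ of $C/\sigma$. Under this correspondence, $C/\tau=(C/\sigma)/(\tau\setminus\sigma)$, the values of $\mathsf{ex}$ add, and the coefficients $\gamma$ multiply.

**Lemma C.5.** *Every folding $\tau$ contains a unique dominant $\sigma$ such that $\tau\setminus\sigma$ is lossy in $C/\sigma$.*

*Proof.* For a dead class $K$ of $\tau$, let $\tau_K$ be the set of folds that have an edge incident with $K$. If $K$ is a dead class of some $\rho\subset\tau$, then by edge-disjointness no other fold of $\tau$ touches it, so it is a dead class of $\tau$. Conversely, a dead class $K$ of $\tau$ is a dead class of $\rho$ whenever $\tau_K\subset\rho$. Hence
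$$d(\rho)=\sum_{K\text{ dead in }\tau}\mathbb I[\tau_K\subset\rho].\tag{3}$$
This function of $\rho$ is supermodular. The function $r(\rho)$ is submodular, because it is the rank of the identified vertex pairs in the graphic matroid of the complete graph on $V_C$. Thus $\mathsf{ex}$ is supermodular on the subsets of $\tau$.

Its maximizers are therefore closed under union, and the largest maximizer has the required properties. Conversely, if $\sigma$ has these properties, every $\rho\subset\tau$ satisfies
$$\mathsf{ex}(\rho)\le\mathsf{ex}(\rho\cup\sigma)+\mathsf{ex}(\rho\cap\sigma)-\mathsf{ex}(\sigma)\le\mathsf{ex}(\rho\cup\sigma)\le\mathsf{ex}(\sigma).$$
The last inequality is strict unless $\rho\subset\sigma$. So $\sigma$ is the largest maximizer. ∎

Define $Z(C)=\sum_{\tau\text{ lossy}}\gamma_\tau W(C/\tau)$. Lemmas C.4 and C.5 give
$$\|Z(C)-W(C)\|\lesssim n^{(v(C)-1)/2},\tag{4}$$
$$H(C)=\sum_{\sigma\text{ dominant}}\gamma_\sigma Z(C/\sigma).\tag{5}$$
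Identity (5) plays the role of the recursive subtraction of divergences in renormalization theory.

### C.3 Part 2: dominant foldings are minors

We use the defect form of Rado's theorem (Perfect, 1969). Let $Y_1,\dots,Y_d$ be subsets of a matroid, and let $0\le\Delta\le d$ be an integer. If the union of any $j$ of the sets has rank at least $j-\Delta$, then some $d-\Delta$ of the sets have distinct representatives that form an independent set.

**Lemma C.6.** *If $\sigma$ is dominant, then $C/\sigma$ is a minor of a subgraph of $C$ with at most $v(C/\sigma)+2r(\sigma)$ free vertices.*

*Proof.* For each dead class $K$, let $Y_K$ consist of all pairs of distinct vertices identified by a fold in $\sigma_K$. For a positive fold, these are the pairs of left ends and the pairs of right ends.

Take any $j$ dead classes and let $\rho$ be the union of their sets $\sigma_K$. The union of their sets $Y_K$ has rank $r(\rho)$. By (3) and dominance,
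$$r(\rho)=d(\rho)-\mathsf{ex}(\rho)\ge j-\mathsf{ex}(\sigma).$$
Also $\mathsf{ex}(\sigma)\ge\mathsf{ex}(\emptyset)=0$. Rado's theorem yields $d(\sigma)-\mathsf{ex}(\sigma)=r(\sigma)$ independent pairs, assigned to distinct dead classes. They form a spanning tree on every class.

Draw an arc $L\to K$ for each chosen pair that lies in class $L$ and is assigned to $K$. Every class has in-degree at most one, and live classes have in-degree zero. Hence the classes reachable from a live class form a rooted tree, and these trees are disjoint.

Consider an arc $L\to K$ of such a tree, with pair $\{x,x'\}$. Since $K\ne L$, the fold that identifies $x$ and $x'$ touches two classes. It is therefore positive, with one side in $L$ and the other in $K$. So both $x$ and $x'$ have a neighbor in $K$.

By induction from the leaves, the union of a class and its descendants is connected in $C$. Indeed, a leaf has no chosen pair and is a single vertex. In any other class, each pair of its spanning tree is joined through the connected set of the corresponding child.

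The unions belonging to the live classes are thus disjoint connected sets that contain those classes. They are branch sets for $C/\sigma$. A tree with $j$ arcs has $j+1$ classes and $j$ chosen pairs, so it has $2j+1$ vertices. Summing over the trees gives the bound. ∎

*Proof of Theorem 3.4.* By (5),
$$Z(C)=H(C)-\sum_{\emptyset\ne\sigma\text{ dominant}}\gamma_\sigma Z(C/\sigma).$$
The term $H(C)$ is a local sum on $C$. By Lemmas C.1 and C.6 and induction on the number of edges, $Z(C)$ is a combination of homomorphism counts of minors of $C$, with polynomially bounded coefficients.

Put $\hat Z_F=Z(F)/\|I(F)\|$. Lemma C.2 and (4) give $\|\hat Z_F-S_F\|\lesssim n^{-1/2}$. There are at most $\beta$ labels, so there are $\lesssim1$ patterns with $v(F)\le D$. Hence every coefficient vector $\xi$ satisfies
$$\Big\|\sum_F\xi_F\hat Z_F-\sum_F\xi_FS_F\Big\|\lesssim n^{-1/2}\|\xi\|_2.\tag{6}$$
In particular, the $\hat Z_F$ are linearly independent for large $n$.

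If $\mathcal F$ is minor-closed, those with $F\in\mathcal F$ lie in $\mathcal H_D(\mathcal F)$. An isolated free vertex only multiplies a count by some $n_a$, so this space is spanned by the counts of its reduced patterns. Comparing dimensions shows that we have a basis. ∎

We record one consequence. For every $g\in\mathcal H_D(\mathcal F^M)$ and every $y$,
$$\|g-y\|\ge\|y-\Pi_My\|-\beta^{O(1)}n^{-1/2}\|y\|.\tag{7}$$
If $\|g\|\ge2\|y\|$, the left side is at least $\|y\|$. Otherwise, (6) gives $\|g-\Pi_Mg\|\lesssim n^{-1/2}\|y\|$, and we apply $1-\Pi_M$ to $g-y$.

### C.4 Part 3: subcritical networks

**Lemma C.7.**

- *(a) Every combination of counts $\mathsf{hom}(F)$ with $F\in\mathcal F^M$, bounded $v(F)$ and polynomially bounded coefficients is the output of a network of gain $1$.*
- *(b) For every subcritical network and fixed $b$, there are a constant $D$ and $\tilde f\in\mathcal H_D(\mathcal F^M)$ with $\|f-\tilde f\|\le n^{-b}$ for large $n$.*

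*Proof.* (a) Write $\mathsf{hom}(F)$ as a multiple of a local sum of indicators on a term, as in Lemma C.1. Evaluate it along Definition 3.1, taking means in place of sums. Gluing is a pointwise product, and step (c) is an application of (1). All features lie in $[0,1]$, so all layers have scale $1$. Run the required patterns in parallel and put the coefficients in the readout.

(b) Let $\lambda_l$ be the scales, let $\Lambda_l=\lambda_1\cdots\lambda_l\le n^{1/2-\varepsilon}$, and put $\eta=n^{-1/2+\varepsilon/2}$.

For a rule and a tuple $\mathbf v$, consider the empirical distribution of $\mathsf{tp}(\mathbf v,\mathbf w)$ over $\mathbf w$. Its conditional expectation given $\mathsf{tp}(\mathbf v)$ depends only on that type. Each of the $O(n)$ pairs with exactly one end in $\mathbf v$ changes a frequency by $O(1/n)$. Each pair with no end in $\mathbf v$ changes it by $O(1/n^2)$. By the bounded differences inequality, with overwhelming probability all these distributions are within $\eta$ of their conditional expectations in $\ell_1$. Call this event $\mathcal E$.

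Define $\bar h^l$ by running the network with the conditional expectations in place of the empirical distributions. Then $\bar h^l(\mathbf v)$ depends only on $\mathsf{tp}(\mathbf v)$. So in each rule and layer, the type $\theta$ determines the input $\bar x_\theta$ of $\Psi(\theta;\cdot)$.

Define $\tilde h^l$ by running the original recursion (1) with each $\Psi(\theta;\cdot)$ replaced by its Taylor polynomial of degree $R$ at $\bar x_\theta$.

Let $|\cdot|$ denote the maximum over channels, tuples and coordinates. The scale bounds give $|h^l|,|\bar h^l|=O(\Lambda_l)$ and $|\tilde h^l|\le n^{O(1)}$ on every graph. On $\mathcal E$,
$$|h^l-\bar h^l|\le K_1\lambda_l|h^{l-1}-\bar h^{l-1}|+O(\Lambda_l\eta),$$
$$|h^l-\tilde h^l|\le K_1\lambda_l|h^{l-1}-\tilde h^{l-1}|+K_{R+1}\big(\lambda_l|\tilde h^{l-1}-\bar h^{l-1}|\big)^{R+1}.$$
Since $\Lambda_l\eta\le n^{-\varepsilon/2}$, induction yields
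$$|h^l-\bar h^l|=O(\Lambda_l\eta),\qquad |h^l-\tilde h^l|=O\big((\Lambda_l\eta)^{R+1}\big).$$
None of these bounds involves the width. Put $\tilde f=\langle\mathbf a,\tilde h_{\mathsf{out}}(\mathbf u)\rangle$. For a large constant $R$ we get $\|f-\tilde f\|\le n^{-b}$, because the complement of $\mathcal E$ contributes $n^{-\omega(1)}$.

Finally, each coordinate of $\tilde h^l_c$ is a combination of local sums on $c$-terms whose size is bounded in terms of $M$, $R$ and $l$. This follows by induction. In a monomial of degree at most $R$, the factors from the $i$-th argument glue to one $c_i$-term, and (1) then performs step (c) of Definition 3.1. Lemma C.1 gives $\tilde f\in\mathcal H_D(\mathcal F^M)$. ∎

*Proof of Theorem 3.3(a) and (b).* Part (a) follows from Lemma C.7(b) and (7).

For (b), write $y=\sum_F\xi_FS_F$ over patterns of bounded size, with $\|\xi\|_2=1$. By Lemma C.7(a), a network of gain $1$ outputs $f=\sum_{F\in\mathcal F^M}\xi_F\hat Z_F$. By (6), $\|f-\Pi_My\|\lesssim n^{-1/2}$. ∎

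### C.5 Part 4: collapse above the threshold

Let $N=\lfloor n^\delta\rfloor$ with $\delta=\min(\varepsilon/3,1/20)$, so that $n^{-1/2}\le N^{-10}$. For $j\in[N]$, put $\alpha_j=jN$ and
$$t_w=\frac1{\sqrt n}\sum_zX_{wz},\qquad a_j(w)=\sqrt2\cos(\alpha_jt_w),\qquad b_j(u)=\frac1{\sqrt n}\sum_wX_{uw}a_j(w).$$
Define $\Gamma(u,u')=\frac1N\sum_jb_j(u)b_j(u')$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\zeta$ has independent centered coordinates bounded by $\sqrt\beta$, then for an absolute constant $c>0$,
$$\Pr\big(|\zeta^\top B\zeta-\mathbb E\,\zeta^\top B\zeta|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\beta^2\|B\|_F^2},\frac{s}{\beta\|B\|_{\mathrm{op}}}\Big\}\Big).$$

**Lemma C.8.** *With overwhelming probability, $|\Gamma(u,u')-\mathbb I[u=u']|\le N^{-1/3}$ for all $u,u'$.*

*Proof.* Fix $U=\{u,u'\}$. Define $t^\circ,a^\circ,b^\circ$ by the same formulas, with $z$ and $w$ restricted to $[n]\setminus U$. All estimates below hold with overwhelming probability.

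*Step 1: the vectors $a_j^\circ/\sqrt n$ are nearly orthonormal.* For integers $N\le|\alpha|\le2N^2$, let
$$\mu(\alpha)=\frac1n\sum_{w\notin U}e^{i\alpha t_w^\circ}.$$
For $w\neq z$ and $|s|\le\beta^{-1/2}$, Taylor's formula gives $|\mathbb Ee^{isX_{wz}}|\le1-s^2/3$. Hence $|\mathbb E\mu(\alpha)|\le e^{-N^2/4}$. One edge changes $\mu(\alpha)$ by $\lesssim N^2n^{-3/2}$, so bounded differences give $|\mu(\alpha)|\le N^3n^{-1/2}\le N^{-7}$. The product formula for cosines now yields
$$\frac1n\sum_{w\notin U}a_j^\circ(w)a_{j'}^\circ(w)=\mathbb I[j=j']+O(N^{-7}).$$

*Step 2: the claim holds for $b^\circ$.* Condition on the edges that avoid $U$, and let $B=\frac1{Nn}\sum_ja_j^\circ(a_j^\circ)^\top$. By Step 1,
$$\operatorname{tr}B=1+O(N^{-7}),\qquad\|B\|_{\mathrm{op}}\le2/N,\qquad\|B\|_F\le2/\sqrt N.$$
For $x,x'\in U$, we have $\frac1N\sum_jb_j^\circ(x)b_j^\circ(x')=X_x^\top BX_{x'}$, where $X_x=(X_{xw})_{w\notin U}$. By Hanson–Wright, this is within $N^{-2/5}$ of $\mathbb I[x=x']$. For $x\ne x'$, the inequality is applied to the concatenation of the two rows.

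*Step 3: $b$ is close to $b^\circ$.* For $x\in U$, expanding the cosine to first order gives
$$b_j(x)-b_j^\circ(x)=-\frac{\sqrt2\,\alpha_j}{n}\sum_{w\notin U}\sin(\alpha_jt_w^\circ)\,X_{xw}\sum_{z\in U}X_{wz}+O(\beta^{3/2}N^4n^{-1/2}).$$
Under the same conditioning, the summands over $w$ are independent and bounded by $2\beta$, with means $\sin(\alpha_jt_w^\circ)$. By Hoeffding's inequality, their sum divided by $n$ is $\operatorname{Im}\mu(\alpha_j)+O(Nn^{-1/2})=O(N^{-7})$. Thus $|b_j(x)-b_j^\circ(x)|\lesssim N^{-5}$.

By Cauchy–Schwarz and Step 2, replacing $b^\circ$ with $b$ changes the normalized inner product by $\lesssim N^{-5}$. A union bound over $U$ completes the proof. ∎

*Proof of Theorem 3.3(c).* By Theorem 3.4 for the family of all graphs, together with (6), $y$ is a combination of homomorphism counts with polynomially bounded coefficients. So it suffices to approximate $\mathsf{hom}(F)$, for reduced $F$, to any inverse polynomial accuracy.

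Choose a fixed polynomial $\pi$ with $\pi(x)=O(|x|^R)$ near $0$ and $\pi(x)=1+O(|x-1|^R)$ near $1$. By Lemma C.8,
$$\pi(\Gamma(u,u'))=\mathbb I[u=u']+O(N^{-R/3}).$$

Write $\mathsf{hom}(F)$ as a sum with one variable for each end of each edge. Include label indicators, and equality indicators between the copies of each vertex. Replacing these equality indicators by $\pi\circ\Gamma$ changes the sum by $O(n^{2|E_F|}N^{-R/3})$, which is as small as required for large $R$.

Now expand $\pi\circ\Gamma$ into monomials. The new sum is a combination, with polynomially many terms and polynomially bounded coefficients, of products of $|E_F|$ quantities of the form
$$\frac1{n^2}\sum_{u,w}A_{uw}\,g(u)g'(w).$$
Each of $g,g'$ is a label indicator times a monomial of bounded degree in the numbers $b_j/\sqrt{2\beta n}\in[-1,1]$.

An MPNN computes this expression as follows.

1. One aggregation gives $t_w/\sqrt{\beta n}$.
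2. A pointwise layer of scale $N^2\sqrt{\beta n}\le n^{1/2+\varepsilon}$ gives the cosines.
3. Another aggregation gives $b_j/\sqrt{2\beta n}$.
4. Bounded products, one more aggregation, pooling, and a final product give all the terms.

Every layer except the second has scale $1$. The output is polynomially bounded on all graphs, so the exceptional event in Lemma C.8 contributes $n^{-\omega(1)}$. ∎

## D Proofs in Section 4

### D.1 Proof of Corollary 4.1

Inclusion of the families gives inclusion of the ranges of the projections, and hence the inequality. If inclusion fails, there is a reduced $F\in\mathcal F^{M_1}\setminus\mathcal F^{M_2}$. The errors of $y=S_F$ are then $0$ and $1$.

Definition 3.1 is a hyperedge replacement grammar for the terms. Languages of such grammars are effectively closed under monadic second-order transductions of incidence graphs, and taking minors is such a transduction (Courcelle and Engelfriet, 2012). So we can compute a grammar for $\mathcal F^M$.

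Courcelle and Sénizergues (1998) prove that the finite obstruction set of a minor-closed family given by such a grammar is computable. Finally, $\mathcal F^{M_1}\subset\mathcal F^{M_2}$ holds iff every obstruction for $M_2$ has an obstruction for $M_1$ as a minor. ∎

### D.2 Proof of Theorem 4.2

Put $e_*=v(F)-s/2$. With $P=P_{\ell(u)\ell(w)}$, we have for all $u,w$
$$A_{uw}=P-P\,\mathbb I[u=w]+\sqrt{P(1-P)}\,X_{uw}.\tag{8}$$
Substitute this into $\mathsf{hom}(F)$, so that each edge is deleted, contracted or kept. Consider a nonzero term in which the contractions remove $r_0$ vertices and $d_0$ free vertices end up isolated. It is a multiple of $H(C)$ for a diagram $C$, with coefficient of size $\lesssim n^{d_0}$.

Expand $H(C)$ by (5), and write $v'=v(C/\sigma)$. The term of $\sigma$ has norm
$$\lesssim n^{d_0+d(\sigma)+v'/2}=n^{v(F)-r_0-r(\sigma)-v'/2}.$$
Let $y_1$ be the sum of the terms with $C/\sigma\in\mathcal F^M$, and let $y_2$ be the sum of the others. By Lemma C.7(a), a network of gain $1$ computes $y_1$.

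For a term of $y_2$, apply Lemma C.6 and undo the contractions. This gives a subgraph of $F$ outside $\mathcal F^M$, so
$$s\le v'+2r(\sigma)+r_0.$$
The exponent of the term is therefore at most $e_*-r_0/2$. Hence $\|y_2\|\lesssim n^{e_*}$, which proves the upper bound.

For the lower bound, let $F_0\notin\mathcal F^M$ be a subgraph of $F$ with $s$ free vertices. It is reduced by minimality. We compute $\langle y_2,S_{F_0}\rangle$ up to an error $\lesssim n^{e_*-1/2}$. By (4), we may replace $Z$ with $W$, and we may keep only the terms with $r_0=0$ and $v'+2r(\sigma)=s$.

By Lemma C.2, such a term is orthogonal to $S_{F_0}$ unless $v'=s$, that is, unless $r(\sigma)=0$. Since $r_0=0$, the diagram $C$ is simple, so this forces $\sigma=\emptyset$. Then
$$\langle W(C),S_{F_0}\rangle=\|I(F_0)\|\cdot\mathbb I[C\simeq F_0].$$
The terms with $C\simeq F_0$ have positive coefficients $\asymp n^{v(F)-s}$, and there is at least one of them. Hence $\langle y_2,S_{F_0}\rangle\gtrsim n^{e_*}$, and so $\|y_2-\Pi_My_2\|\gtrsim n^{e_*}$.

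Given a subcritical network, take $\tilde f$ from Lemma C.7(b). Applying (7) with $g=\tilde f-y_1$ and $y=y_2$ finishes the proof. ∎

### D.3 Proof of Theorem 4.4

The count $\mathsf{sub}(F)$ is a combination of the homomorphism counts of the non-isomorphic homomorphic images of $F$, with nonzero constant coefficients (Curticapean et al., 2017). These images are reduced. The first claim follows from Lemma C.7(a).

Otherwise, choose an image $F_*\notin\mathcal F^M$ with the most vertices and, subject to that, the most edges. By (8), (5) and Theorem 3.4, each reduced $F'$ satisfies
$$\mathsf{hom}(F')=\xi\hat Z_{F'}+\big(\text{a combination of }\hat Z_{F''}\text{ for minors }F''\text{ of }F'\text{ with fewer edges}\big),$$
where $\xi\asymp n^{v(F')/2}$.

No image has $F_*$ as a minor with fewer edges. Such an image would lie outside $\mathcal F^M$ and contradict the choice of $F_*$. So for every $\tilde f\in\mathcal H_D(\mathcal F^M)$, the coefficient of $\hat Z_{F_*}$ in $\mathsf{sub}(F)-\tilde f$ has size $\asymp n^{v(F_*)/2}$. Now apply (6) and Lemma C.7(b). ∎

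### D.4 Proof of Corollary 4.5

(a) With overwhelming probability, each label occurs at least $n/(2q)$ times. Condition on such a labeling. The unlabeled $S_F$ is a combination of signed counts of labelings of $F$, so $\Pi_MS_F=0$. Theorem 3.3(a) applies, with bounds that are uniform over these labelings.

(b) Repeat Part 4 for the unlabeled graph, with $N=q$ and $a_j(w)=\sqrt q\,\mathbb I[\ell(w)=j]$. Step 1 of Lemma C.8 now follows from Hoeffding's inequality, and Step 2 is unchanged. In Step 3, the difference consists only of the terms with $w\in U$ and is $O(\sqrt{q/n})$.

One aggregation of scale $1$ computes $b_j/\sqrt{\beta qn}\in[-1,1]$, and the cosine layer is no longer needed. The gain is therefore $1$. ∎
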